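\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\bP{\mathbb{P}}
\def\ee{\mathbb{E}}
\def\cT{\mathcal{T}}
\def\vep{\varepsilon}

\begin{document}

\title{Long run risk sensitive control of nonhomogeneous\\ Markov processes without ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controlled nonhomogeneous Markov processes with bounded rewards and a compact set of control parameters are studied with no ergodicity assumption. For every negative risk factor an optimal deterministic Markov control is obtained from a truncated Bellman equation. It is assumed that at each time $n$ the state space splits into boundedly many cells, that transition laws from one cell are comparable up to a factor $e^{O(n)}$, that nonzero probabilities of entering a cell are bounded away from zero, and that the kernels are uniformly absolutely continuous. This covers every finite model whose nonzero transition probabilities are bounded away from zero. Both quantitative bounds are shown to be sharp, and the last assumption cannot be omitted. Under the same assumptions the expected average reward may have no optimal control. The best almost surely guaranteed average reward is, however, attained under Doeblin's condition alone.
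\end{abstract}

\section{Introduction}

Let $E$ be a complete separable metric space and $U$ a compact metric space. At time $n=0,1,\ldots$ a control parameter $a_n\in U$ is chosen, a reward $c_n(X_n,a_n)$ is collected, and the next state $X_{n+1}\in E$ is drawn from a Borel kernel $\bP_n^{a_n}(X_n,\cdot)$. Throughout the paper the functions $c_n$ are Borel and bounded uniformly in $n$, and the mappings $a\mapsto c_n(x,a)$ and $a\mapsto\bP_n^a(x,B)$ are continuous for all $n$, $x$ and Borel sets $B$. No continuity in $x$ is required.

A control $V=(a_n)$ may use the whole past and additional randomization. It is called \emph{Markov} if $a_n=u_n(X_n)$ with Borel functions $u_n:E\to U$, and \emph{randomized Markov} if $a_n$ is drawn from a kernel depending only on $n$ and $X_n$. We write $\bP^V_{m,x}$ and $\ee^V_{m,x}$ for the process started at time $m$ from $x$, and put $S_{m,n}=\sum_{i=m}^{n-1}c_i(X_i,a_i)$. The functionals to be maximized are
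\begin{equation}\label{fun1}
J_{m,x}(V)=\liminf_{n\to\infty}\frac1n\,\ee^V_{m,x}[S_{m,n}]
\end{equation}
and, for a risk factor $\gamma\ne0$,
\begin{equation}\label{fun2}
J_{m,x}(V,\gamma)=\liminf_{n\to\infty}\frac1{n\gamma}\ln\ee^V_{m,x}\big[e^{\gamma S_{m,n}}\big].
\end{equation}
Let $v_m(x)=\sup_VJ_{m,x}(V,\gamma)$. Our main concern is the risk averse case $\gamma<0$.

Stettner \cite{Ste} treats \eqref{fun2} by means of the Bellman equation
\begin{equation}\label{Bel}
w_n(x)=\sup_{a\in U}\Big[c_n(x,a)-\lambda_n+\frac1\gamma\ln\int_Ee^{\gamma w_{n+1}(y)}\bP_n^a(x,dy)\Big].
\end{equation}
He assumes that
\begin{equation}\label{ratio}
\bP_n^a(x',B)\le K_n\bP_n^a(x,B)\qquad\text{for all }x,x',a,B,
\end{equation}
together with a summability condition on products of ergodicity coefficients. This gives solutions with uniformly bounded span, and their selectors are optimal. We ask whether ergodicity is needed for an optimal control to exist.

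\begin{remark}\label{obst}
Neither of the two usual arguments is available. First, \eqref{Bel} may have no real solution. Suppose that from state $1$ one can either stay, with reward $1$, or move to an absorbing state $2$, all other rewards being $0$. Then $d_n=w_n(1)-w_n(2)$ would satisfy $d_n=\max\{1+d_{n+1},0\}$ for all $n$, which is impossible.

Second, one cannot pass to pointwise limits of nearly optimal controls. If $E$ is a single point, $U=\{0,1\}$ and $c_n(x,a)=a$, then the controls $u^k_n=1_{\{n>k\}}$ have reward $1$, while their limit has reward $0$. In particular the convergence of functionals asserted in Section 5 of \cite{Ste} requires more than pointwise convergence of controls. No result of \cite{Ste} is used below.
\end{remark}

For $\gamma<0$ we replace \eqref{Bel} by the \emph{truncated Bellman equation}
\begin{equation}\label{TBel}
w_n(x)=\min\Big\{0,\ \sup_{a\in U}\Big[c_n(x,a)-\lambda_n+\frac1\gamma\ln\int_Ee^{\gamma w_{n+1}(y)}\bP_n^a(x,dy)\Big]\Big\},
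\end{equation}
in which the unknowns are Borel functions $w_n:E\to[-\infty,0]$ and constants $\lambda_n$. Its verification theorem needs no bound on the span.

\begin{theorem}\label{ver}
Let $\gamma<0$, let $(w_n,\lambda_n)$ solve \eqref{TBel}, and let $u=(u_n)$ be Borel selectors attaining the supremum. If $w_m(x)>-\infty$, then
\[
J_{m,x}(u,\gamma)\ge\liminf_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\lambda_i .
\]
\end{theorem}
\begin{proof}
By \eqref{TBel} we have $e^{\gamma w_n(y)}\ge e^{\gamma(c_n(y,u_n(y))-\lambda_n)}\int_E e^{\gamma w_{n+1}(z)}\bP_n^{u_n(y)}(y,dz)$. Iterating and using $e^{\gamma w_n}\ge1$ we get
\[
e^{\gamma w_m(x)}\ge e^{-\gamma\sum_{i=m}^{n-1}\lambda_i}\,\ee^u_{m,x}\big[e^{\gamma S_{m,n}}\big].
\]
It remains to take logarithms and divide by $n\gamma<0$.
\end{proof}

The difficulty is to find a solution whose constants reach the optimal value. Suppose that for each $n$ we are given a partition of $E$ into at most $N$ Borel sets, called the \emph{cells at time $n$}, where $N$ does not depend on $n$. We make the following assumptions.
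\begin{itemize}
\item[(A1)] There are an integer $\ell\ge1$ and constants $K_n\ge1$ with $\ln K_n=O(n)$ such that, whenever $x,x'$ lie in the same cell at time $n$, for every Markov control $V$ there is a control $V'$ with
\[
\bP^{V'}_{n,x'}(X_{n+\ell}\in B)\le K_n\,\bP^{V}_{n,x}(X_{n+\ell}\in B)\qquad\text{for all Borel }B.
\]
\item[(A2)] There is $p\in(0,1]$ such that $\bP_n^a(x,G)\in\{0\}\cup[p,1]$ for all $n,x,a$ and all cells $G$ at time $n+1$.
\item[(A3)] At least one of the following holds:
\begin{itemize}
\item[(a)] there are probability measures $\nu_n$ such that for every $\rho>0$ there is $\eta>0$ for which
\begin{equation}\label{doeb}
\nu_{n+1}(B)\le\eta\ \Longrightarrow\ \bP_n^a(x,B)\le\rho\qquad\text{for all }n,x,a,B;
\end{equation}
\item[(b)] $\liminf_{n\to\infty}n^{-1}\ln K_n=0$.
\end{itemize}
\end{itemize}
These conditions impose no communication between cells. With one point cells they hold for every finite model whose nonzero transition probabilities are bounded away from zero, however its graph changes in time. With a single cell, (A2) is void and (A1) follows from \eqref{ratio} with exponentially growing $K_n$. In that case too the process need not forget its initial state.

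\begin{theorem}\label{main}
Assume (A1)--(A3) and let $\gamma<0$. Then the function $(m,x)\mapsto v_m(x)$ takes at most $N$ values. For each of these values $\lambda$ there are constants $\lambda_n\uparrow\lambda$ and a solution $(w_n)$ of \eqref{TBel} such that
\[
\{x:w_m(x)>-\infty\}=\{x:v_m(x)\ge\lambda\}\qquad\text{for every }m.
\]
The supremum in \eqref{TBel} is attained by Borel selectors. They form a Markov control which is optimal for \eqref{fun2}, among all controls, from every $(m,x)$ with $v_m(x)=\lambda$.
\end{theorem}

The rates in the assumptions are exact. Optimal controls may fail to exist, already with four states and two control parameters, if $O(n)$ in (A1) is replaced by $O(g_n)$ for any given $g_n$ with $g_n/n\to\infty$, or if $p$ in (A2) is replaced by any given sequence $p_n\to0$. They may also fail to exist, on a countable space, if (A3) is omitted (Theorem \ref{sharp}). We do not claim that the assumptions are necessary for an individual model.

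For $\gamma>0$ an optimal randomized Markov control always exists, for a simple reason (Proposition \ref{pos}). For the functional \eqref{fun1} existence fails under (A1)--(A3) (Example \ref{neutral}). Our method does apply to the best average reward that can be guaranteed almost surely. This is attained, by a history dependent randomized control, under Doeblin's condition, and hence in every model with finitely many states (Theorem \ref{as}).

Earlier existence results for nonhomogeneous long run problems rely on some form of ergodicity; see \cite{Park}, \cite{Wachs}, \cite{Zheng} for average rewards and \cite{Ste}, which builds on \cite{DiMasi}, for both functionals. Conditions for average optimality of a given policy in multiclass chains can be found in \cite{Cao}. A theory free of ergodicity assumptions is known for uncontrolled finite chains \cite{Sonin} and for finite \emph{homogeneous} multiplicative problems \cite{RW}, \cite{AC}. The bound on the number of values in Theorem \ref{main} is an analogue of the classical bound on the number of Lyapunov exponents. Theorem \ref{ver} is the usual argument based on an optimality inequality, compare \cite{Jas}, and Lemma \ref{dp} is a variant of standard results of negative dynamic programming \cite{Schal}. The new steps are Lemma \ref{gap} and the way in which nearly optimal controls are joined in Theorems \ref{mtech} and \ref{as}.

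Section 2 contains the construction of an optimal history dependent control. In Section 3 we derive Theorem \ref{main} from it and discuss special cases and positive risk factors. Section 4 deals with average rewards, and Section 5 with the counterexamples.

\section{Main technical theorem}

In this section $\gamma<0$ is fixed. Put
\[
b=|\gamma|\sup_{n,x,a}|c_n(x,a)|,\qquad Y_{m,n}=e^{\gamma S_{m,n}},\qquad
M_n^af(x)=e^{\gamma c_n(x,a)}\int_Ef(y)\bP_n^a(x,dy).
\]
Then $e^{-b(n-m)}\le Y_{m,n}\le e^{b(n-m)}$. Since a constant can be subtracted from the rewards, the following theorem says that the supremum defining $v_m(x)$ is attained.

\begin{theorem}\label{mtech}
Assume (A1)--(A3). If $v_m(x)\ge0$, then there is a control $V$ such that
\[
\limsup_{n\to\infty}\frac1n\ln\ee^V_{m,x}[Y_{m,n}]\le0 .
\]
\end{theorem}

We need three lemmas. The first one does not use (A1)--(A3).

\begin{lemma}\label{dp}
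To every sequence $\beta=(\beta_n)$ of positive numbers one can assign Borel functions $H_n:E\to[\beta_n,\infty]$, nondecreasing in $\beta$, and a Markov control $u=(u_n)$ such that
\begin{equation}\label{H}
H_n(x)=\max\Big\{\beta_n,\ \min_{a\in U}M_n^aH_{n+1}(x)\Big\},
\end{equation}
the minimum is attained at $u_n(x)$, and the following hold.
\begin{itemize}
\item[(i)] If $H_m(x)<\infty$, then $(Y_{m,n}H_n(X_n))_{n\ge m}$ is a supermartingale under $\bP^u_{m,x}$.
\item[(ii)] For every control $V$ and $t>m$,
\begin{align}
H_m(x)&\le\sum_{n=m}^{t-1}\beta_n\ee^V_{m,x}[Y_{m,n}]+\ee^V_{m,x}[Y_{m,t}H_t(X_t)],\label{up1}\\
H_m(x)&\le\sum_{n=m}^{\infty}\beta_n\ee^V_{m,x}[Y_{m,n}].\label{up2}
\end{align}
\item[(iii)] If $\beta_n=\exp(-\gamma\sum_{i<n}\lambda_i)$, then $w_n=\gamma^{-1}\ln(H_n/\beta_n)$ solves \eqref{TBel} with selectors $u_n$. If moreover $\lambda_n=\lambda$ for all $n$, then
\begin{equation}\label{levels}
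\{v_m>\lambda\}\subset\{H_m<\infty\}\subset\{v_m\ge\lambda\}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Let $H^{(T)}_T=\beta_T$ and define $H^{(T)}_n$ for $n<T$ by the recursion \eqref{H}. By backward induction these functions are bounded and Borel, since $a\mapsto M_n^aH^{(T)}_{n+1}(x)$ is continuous and its minimum equals the infimum over a countable dense set. They are nondecreasing in $T$ and in $\beta$. Let $H_n=\lim_TH_n^{(T)}$. For an increasing sequence of continuous functions on a compact set, the minima converge to the minimum of the lower semicontinuous limit. This gives \eqref{H}. The set of pairs $(x,a)$ at which the minimum is attained is Borel and has nonempty compact sections. Every such set contains the graph of a Borel function (\cite{Kechris}, Theorem 18.18), which we take as $u_n$.

Assertion (i) follows from $H_n(x)\ge M_n^{u_n(x)}H_{n+1}(x)$. Iterating the inequality $H_n\le\beta_n+M_n^aH_{n+1}$, valid for all $a$, we get \eqref{up1}. The same iteration for $H^{(T)}$, followed by $T\to\infty$, gives \eqref{up2}.

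To obtain \eqref{TBel}, divide \eqref{H} by $\beta_n$ and apply the decreasing function $\gamma^{-1}\ln$. The second inclusion in \eqref{levels} then follows from Theorem \ref{ver}. If $v_m(x)>\lambda$, there are $V$ and $\lambda'>\lambda$ with $\ee^V_{m,x}[Y_{m,n}]\le e^{\gamma\lambda'n}$ for large $n$, so the series in \eqref{up2} converges.
\end{proof}

\begin{lemma}\label{harn}
Assume (A1). For every $\beta$, and all $x,x'$ in the same cell at time $n$,
\[
H_n(x')\le e^{2b\ell}(\ell+K_n)H_n(x).
\]
In particular $\{H_n<\infty\}$ is a union of cells, and $H_n$ is bounded on this set.
\end{lemma}
\begin{proof}
We may assume that $H_n(x)<\infty$. By Lemma \ref{dp}(i),
\[
\beta_{n+j}\le\ee^u_{n,x}[H_{n+j}(X_{n+j})]\le e^{b\ell}H_n(x)\qquad\text{for }0\le j\le\ell .
\]
Let $V'$ correspond to $V=u$ in (A1). Then \eqref{up1} gives
\[
H_n(x')\le e^{b\ell}\Big(\sum_{j<\ell}\beta_{n+j}+K_n\ee^u_{n,x}[H_{n+\ell}(X_{n+\ell})]\Big)\le e^{2b\ell}(\ell+K_n)H_n(x).\qedhere
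\]
\end{proof}

The assumptions give no comparison between values of $H_n$ on different cells. Nevertheless $\ln H_n$ grows at most linearly along the controlled trajectory, with a slope that does not depend on $\beta$.

\begin{lemma}\label{gap}
Assume (A1) and (A2). There is a constant $L$ with the following property. Let $\beta_t\le1$ for all $t$, let $n\ge\max\{m,1\}$ and $H_m(x)\le e^n$. Then, $\bP^u_{m,x}$ almost surely, $X_n$ lies in a cell on which $H_n\le e^{Ln}$.
\end{lemma}
\begin{proof}
Choose $\kappa>0$ such that $e^{2b\ell}(\ell+K_t)\le e^{\kappa n}$ whenever $n\ge\max\{t,1\}$. Put
\[
D=2b+\ln(1/p)+\kappa+1,\qquad L=(2N+1)D .
\]
By Lemma \ref{harn}, on each cell at a time $t\le n$ the function $\ln H_t$ is either identically infinite or has oscillation at most $\kappa n$. Hence the values of $\ln H_n$ on one cell meet at most two of the open intervals $(jDn,(j+1)Dn)$. We can therefore fix $j\in\{1,\ldots,2N+1\}$ for which this interval contains no value of $\ln H_n$. For $0\le t\le n$ let
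\[
\alpha_t=jDn+b(n-t),\qquad \alpha'_t=(j+1)Dn-\big(b+\ln(1/p)\big)(n-t).
\]
Then $\alpha_t\ge n$ and $\alpha'_t-\alpha_t>\kappa n$. Call a point $y$ \emph{low} at time $t$ if $\ln H_t(y)\le\alpha_t$, and \emph{high} if $\ln H_t(y)\ge\alpha_t'$. No cell contains both a low and a high point.

We show by backward induction that every point is low or high. For $t=n$ this is the choice of $j$. Suppose it is true at time $t+1$, so that each cell at that time is entirely low or entirely high. Take $y\in E$ and $a\in U$. If $\bP_t^a(y,\cdot)$ is concentrated on low cells, then
\[
M_t^aH_{t+1}(y)\le e^{b+\alpha_{t+1}}=e^{\alpha_t}.
\]
Otherwise some high cell has probability at least $p$ by (A2), and
\[
M_t^aH_{t+1}(y)\ge p\,e^{-b+\alpha'_{t+1}}=e^{\alpha'_t}.
\]
Since $\beta_t\le1\le e^{\alpha_t}$, equation \eqref{H} shows that $y$ is low or high at time $t$. It also shows that for a low point $y$ the measure $\bP_t^{u_t(y)}(y,\cdot)$ is concentrated on low cells.

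The point $x$ is low at time $m$. Consequently $X_n$ lies almost surely in a low cell, and on such a cell $\ln H_n\le jDn\le Ln$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mtech}]
Let $H^k_n$ and $u^k$ be given by Lemma \ref{dp} for $\beta_n=e^{-n/k}$, $k=1,2,\ldots$. Then
\begin{equation}\label{mono}
e^{-n/k}\le H_n^k\le H_n^{k+1},
\end{equation}
and $H^k_m(x)<\infty$ by \eqref{levels} with $\lambda=1/(k\gamma)<0$. We shall pass successively from $u^k$ to $u^{k+1}$, each time at a moment when $H^{k+1}$ is not much larger than $H^k$. All processes start from $(m,x)$, and we write $Y_n=Y_{m,n}$.

\emph{Step 1. Choice of constants.} Let $\rho=e^{-2(b+L+1)}$. Under (A3)(a) take $\eta\le1$ satisfying \eqref{doeb}. Under (A3)(b) take $\eta=1$ and arbitrary probability measures $\nu_n$. List the cells at time $T$ as $G_{T,1},\ldots,G_{T,N}$, with repetitions if necessary. For $t,T\ge1$ define
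\[
\varphi^k_t=\min\Big\{L+2,\ \frac1t\ln H_t^k\Big\},\qquad
\sigma^k_T=\frac1T\sum_{t=1}^T\int_E\varphi_t^k\,d\nu_t+\sum_{i=1}^N\sup_{G_{T,i}}\varphi^k_T .
\]
By \eqref{mono}, $\varphi_t^k$ takes values in $[-1,L+2]$ and is nondecreasing in $k$. A diagonal argument gives an infinite set $\cT$ of times along which $\sigma_T^k$ converges to a limit $\sigma^k$, for every $k$. Under (A3)(b) we choose $\cT$ so that also $T^{-1}\ln K_T\to0$ along $\cT$. The sequence $\sigma^k$ is nondecreasing and bounded. Denote its limit by $\sigma^\infty$ and let
\[
\delta_k=(\sigma^\infty-\sigma^k)^{1/2}+1/k .
\]
Then $\delta_k\to0$, and $\sigma_T^{k+1}-\sigma_T^k\le\delta_k^2$ for all large $T\in\cT$. Every term of $\sigma^k_T$ is nondecreasing in $k$, so for these $T$
\begin{equation}\label{close}
\sum_{t=1}^T\int_E(\varphi_t^{k+1}-\varphi_t^k)\,d\nu_t\le\delta_k^2T,\qquad
\sup_{G_{T,i}}\varphi^{k+1}_T\le\sup_{G_{T,i}}\varphi^k_T+\delta_k^2\quad(i=1,\ldots,N).
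\end{equation}
Fix $k_0$ such that $\delta_k\le\eta/2$ for $k\ge k_0$.

Say that a control $V$ is \emph{of type $k$} if it coincides with $u^k$ from some deterministic time $s\ge m$ on, and
\[
C:=\ee^V[Y_sH^k_s(X_s)]<\infty .
\]
In Steps 2 and 3 we prove the following claim. \emph{If $k\ge k_0$ and $V$ is of type $k$, then for every sufficiently large $r$ there is a control $V'$ of type $k+1$ which coincides with $V$ before time $r$ and satisfies}
\begin{equation}\label{claim}
\ee^{V'}[Y_n]\le e^{4\delta_kn}\qquad\text{for all }n\ge r.
\end{equation}

\emph{Step 2. A moment for switching.} Write $\delta=\delta_k$. Since $C<\infty$, the variable $H_s^k(X_s)$ is almost surely finite, and hence bounded by Lemma \ref{harn}. Let $r>s$ be so large that $H_s^k(X_s)\le e^r$ almost surely and $2C+1\le e^{\delta r}$. By Lemma \ref{gap}, $\bP^V$ almost surely,
\begin{equation}\label{low}
\text{for every }t\ge r\text{ the point }X_t\text{ lies in a cell on which }H_t^k\le e^{Lt}.
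\end{equation}
Let $B_t=\{\varphi_t^{k+1}-\varphi_t^k>2\delta\}$. If $t\ge r$ and $X_t\notin B_t$, then $\varphi_t^{k+1}(X_t)\le L+1$ by \eqref{low}. The truncation at $L+2$ is then inactive, so
\begin{equation}\label{match}
H_t^{k+1}(X_t)\le e^{2\delta t}H_t^k(X_t).
\end{equation}
Take $T\in\cT$ with $T\ge4r$ for which \eqref{close} holds. In the same way \eqref{low} and the second part of \eqref{close} give
\begin{equation}\label{end}
H_T^{k+1}(X_T)\le e^{(L+1)T}\qquad\bP^V\text{ almost surely}.
\end{equation}
Let $R$ be the event that $X_t\in B_t$ for all $t\in[r,T]$. We check that, for $T$ large enough,
\begin{equation}\label{rest}
\bP^V(R)\le e^{-(b+L+1)T}.
\end{equation}

Assume (A3)(a). By \eqref{close} and Markov's inequality, $\sum_{t=1}^T\nu_t(B_t)\le\delta T/2\le\eta T/4$. Thus $\nu_t(B_t)>\eta$ for at most $T/4$ of these times, and $\nu_t(B_t)\le\eta$ for at least $T/2$ times $t\in[r,T]$. At each of the latter the conditional probability of $X_t\in B_t$, given the past, is at most $\rho$. Hence $\bP^V(R)\le\rho^{T/2}$, which is \eqref{rest}.

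Assume (A3)(b). By Lemma \ref{harn}, for large $T\in\cT$ the oscillation of $\varphi_T^k$ on each cell is at most $\delta$. Then \eqref{close} gives $\varphi_T^{k+1}\le\varphi_T^k+\delta+\delta^2\le\varphi^k_T+2\delta$. So $B_T$ and $R$ are empty.

\emph{Step 3. The cost of switching.} Let $\tau$ be the first $t\in[r,T]$ with $X_t\notin B_t$, and let $\tau=T$ on $R$. The control $V'$ follows $V$ before $\tau$ and $u^{k+1}$ from $\tau$ on. By Lemma \ref{dp}(i) and optional stopping, for $n\ge r$,
\begin{equation}\label{before}
\ee^V[Y_\tau H^k_\tau(X_\tau)]\le C,\qquad \ee^{V'}[Y_nH_n^k(X_n);\tau>n]\le C .
\end{equation}
Now apply Lemma \ref{dp}(i) to $u^{k+1}$, and use \eqref{match} outside $R$ and \eqref{end}, \eqref{rest} on $R$. We obtain
\begin{align}
\ee^{V'}[Y_nH^{k+1}_n(X_n);\tau\le n]&\le\ee^V[Y_\tau H_\tau^{k+1}(X_\tau);\tau\le n]\nonumber\\
&\le Ce^{2\delta n}+e^{bT}e^{(L+1)T}\bP^V(R)\le Ce^{2\delta n}+1.\label{after}
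\end{align}
For $n=T$ this shows that $V'$ is of type $k+1$. By \eqref{mono} both $H_n^k$ and $H_n^{k+1}$ are at least $e^{-\delta n}$. Hence \eqref{before} and \eqref{after} yield
\[
\ee^{V'}[Y_n]\le e^{\delta n}\big(C+Ce^{2\delta n}+1\big)\le(2C+1)e^{3\delta n}\le e^{4\delta n}\qquad(n\ge r),
\]
and the claim is proved.

\emph{Step 4. Conclusion.} The control $V_{k_0}=u^{k_0}$ is of type $k_0$. Repeated use of the claim gives controls $V_k$ of type $k$ and times $r_{k_0}<r_{k_0+1}<\ldots$ such that $V_{k+1}$ coincides with $V_k$ before $r_k$ and satisfies \eqref{claim} for $n\ge r_k$. Let $V$ be the control which coincides with $V_k$ before $r_k$, for every $k$. For $r_k\le n\le r_{k+1}$ we have $\ee^V[Y_n]=\ee^{V_{k+1}}[Y_n]\le e^{4\delta_kn}$. Since $\delta_k\to0$, the theorem follows.
\end{proof}

\section{Applications}

The control constructed above depends on the past and on the initial condition. Inequality \eqref{up2} turns it into a solution of the truncated Bellman equation, and thus into a Markov control.

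\begin{proof}[Proof of Theorem \ref{main}]
Let $F_m(\lambda)$ be the set $\{H_m<\infty\}$ in \eqref{levels}. It is a union of cells by Lemma \ref{harn}, and $v_m(x)=\sup\{\lambda:x\in F_m(\lambda)\}$. So $v_m$ is constant on cells and takes at most $N$ values. As $H_{m+1}$ is bounded on $F_{m+1}(\lambda)$, equation \eqref{H} gives
\[
F_m(\lambda)=\{x:\ \bP_m^a(x,F_{m+1}(\lambda))=1\text{ for some }a\in U\}.
\]
Suppose that $z$ is not a value of $v_{m+1}$. By \eqref{levels} the set $F_{m+1}(\lambda)$ is the same for all $\lambda$ near $z$. Then so is $F_m(\lambda)$, and $z$ is not a value of $v_m$. Thus the ranges of $v_m$ increase with $m$, and their union has at most $N$ elements.

Let $\lambda$ be one of them. Subtracting it from the rewards we may assume that $\lambda=0$. For every $m$ choose one point in each cell on which $v_m\ge0$. Number the resulting initial conditions by $i=1,2,\ldots$, and let $Z^{(i)}_n$ be the expectation of $Y_{m,n}$ under the control which Theorem \ref{mtech} provides for the $i$th of them. Choose $n_1<n_2<\ldots$ such that $Z_n^{(i)}\le e^{n/j}$ for $i\le j$ and $n\ge n_j$. Put
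\[
\vep_n=\frac1j+\frac1{\sqrt{n+1}}\quad\text{for }n_j\le n<n_{j+1},\qquad \beta_n=\exp\Big(-\sum_{t<n}\vep_t\Big),
\]
where $j=1$ is used for $n<n_1$ as well. Then $\vep_n\downarrow0$, so $\beta_n\le e^{-n\vep_n}$. For each $i$ and all large $n$ we get $\beta_nZ_n^{(i)}\le e^{-n/\sqrt{n+1}}$.

By \eqref{up2} the functions $H_m$ associated with this $\beta$ are finite at all the chosen points. By Lemma \ref{harn} they are finite on $\{v_m\ge0\}$. Lemma \ref{dp}(iii), with $\lambda_n=\vep_n/\gamma\uparrow0$, gives a solution of \eqref{TBel} with selectors $u$ such that $w_m>-\infty$ on $\{v_m\ge0\}$. Conversely, if $w_m(x)>-\infty$, then $v_m(x)\ge J_{m,x}(u,\gamma)\ge0$ by Theorem \ref{ver}. This proves the equality of the two sets, and the optimality of $u$ wherever $v_m(x)=0$.
\end{proof}

\begin{corollary}\label{cases}
Let $\gamma<0$. An optimal Markov control for \eqref{fun2} exists from every initial condition in each of the following cases.
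\begin{itemize}
\item[(i)] $E$ is finite and the nonzero numbers $\bP_n^a(x,\{y\})$ are bounded away from zero.
\item[(ii)] There are probability measures $\nu_n$, a constant $C$ and an integer $\ell\ge1$ such that, for all $n,x,a$ and all Markov controls $V$,
\[
\bP_n^a(x,\cdot)\le C\nu_{n+1},\qquad \bP^V_{n,x}(X_{n+\ell}\in\cdot)\ge e^{-C(n+1)}\nu_{n+\ell}.
\]
\item[(iii)] Condition \eqref{ratio} holds with $\ln K_n=o(n)$.
\end{itemize}
In cases (ii) and (iii) the value is constant, and one Markov control is optimal for all initial times and states.
\end{corollary}
\begin{proof}
In (i) take one point cells and $K_n=1$. In the other cases take a single cell and $p=1$. In (ii), conditions (A1) and (A3)(a) hold with $K_n=Ce^{C(n+1)}$. In (iii), (A3)(b) holds, and so does (A1) with $\ell=1$: the control $V'$ uses at $x'$ the parameter which $V$ uses at $x$.
\end{proof}

For completeness we record the risk seeking case, which needs none of (A1)--(A3). The second half of the proof is the argument of Derman and Strauch \cite{DS}, applied to weighted laws.

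\begin{proposition}\label{pos}
Let $\gamma>0$. For every $(m,x)$,
\[
v_m(x)=\liminf_{n\to\infty}\frac1{n\gamma}\ln\sup_V\ee^V_{m,x}\big[e^{\gamma S_{m,n}}\big],
\]
and this value is attained by a randomized Markov control.
\end{proposition}
\begin{proof}
The inequality $\le$ is clear. For $n>m$ let $V_n$ attain at least half of the supremum for the horizon $n$. Let $V$ draw $n$ with probability proportional to $n^{-2}$ and then follow $V_n$. At each horizon $n$ it loses at most a factor $O(n^2)$, so it attains the right hand side.

Disintegrate the finite measures
\[
\mu_n(dy,da)=\ee^V_{m,x}\big[e^{\gamma S_{m,n}};X_n\in dy,\ a_n\in da\big]=\bar\mu_n(dy)\,\pi_n(da|y).
\]
We have $\bar\mu_{n+1}=\int e^{\gamma c_n(y,a)}\bP_n^a(y,\cdot)\,\mu_n(dy,da)$. By induction the randomized Markov control $(\pi_n)$ generates the same measures $\mu_n$, and hence the same value of \eqref{fun2}.
\end{proof}

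\begin{remark}
For $\gamma>0$ randomization cannot be avoided. Let the first decision select one of two absorbing states. For $j!\le n<(j+1)!$ let the reward be $1$ in the first of them if $j$ is even, $1$ in the second if $j$ is odd, and $0$ otherwise. Both deterministic choices give $0$ in \eqref{fun2}, while a fair coin gives at least $1/2$.
\end{remark}

\section{Average reward per unit time}

Existence of optimal controls does not extend to the functional \eqref{fun1}, which corresponds to $\gamma=0$.

\begin{example}\label{neutral}
There are four states: waiting, trial, good and bad. The last two are absorbing. The reward is $1$ in the good state and $0$ elsewhere. In the steps ending at the times $2^j$, $j\ge1$, the controller may move from waiting to trial, and the trial state moves to bad. In every other step the waiting state is unchanged, and the trial state moves to good with probability $1/2$ and otherwise stays. A trial begun at time $2^j$ succeeds with probability $1-2^{1-2^j}$. So from the waiting state the supremum of \eqref{fun1} is $1$ and is not attained, although the model is as in Corollary \ref{cases}(i).
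\end{example}

The monotonicity argument of Section 2 does work for the reward that can be guaranteed with probability one. It requires only \emph{Doeblin's condition}: \eqref{doeb} holds for some probability measures $\nu_n$, some $\eta>0$ and some $\rho<1$. This is weaker than (A3)(a). It holds for every finite $E$, with $\nu_n$ uniform and $\eta<1/|E|$.

\begin{theorem}\label{as}
Assume Doeblin's condition and fix $(m,x)$. Let $\lambda$ be the supremum of the numbers $z$ for which some control gives $\liminf_nS_{m,n}/n\ge z$ almost surely. Then there is a control, in general randomized and history dependent, under which $\liminf_nS_{m,n}/n\ge\lambda$ almost surely.
\end{theorem}
\begin{proof}
We may assume that $0\le c_n\le1$. Write $S_n=S_{m,n}$ and $h_n=(X_m,a_m,\ldots,X_n)$. For $i\ge1$ choose a control $V_i$ under which $\liminf_n S_n/n>\lambda-1/i$ almost surely, and let $Q_i$ be the law of its trajectory. Taking conditional distributions, we may assume that $V_i$ draws $a_n$ from a Borel kernel of $h_n$.

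Let $D^i_n$ be the Borel set of those histories $h_n$ whose continuation by $V_i$ satisfies
\begin{equation}\label{good}
S_t\ge(\lambda-1/i)\,t\qquad\text{for all }t\ge n
\end{equation}
with probability at least $1-2^{-i}$. The events \eqref{good} increase with $n$ to an event of full $Q_i$ measure. By L\'evy's zero-one law, $Q_i$ almost surely $h_n\in D_n^i$ for all large $n$.

For rational $z\in[0,1]$ let $Q_n^{i,z}$ be the law of $h_n$ under $Q_i$, restricted to $D_n^i\cap\{S_n\le zn\}$. Let $f_n^{i,z}$ be a Borel density of its $X_n$ marginal with respect to $\mu_n=\sum_i2^{-i}Q_i(X_n\in\cdot)$. Define
\[
\psi_n^k(y)=\inf\{z:\ f_n^{i,z}(y)>0\text{ for some }i\ge k\},\qquad\inf\emptyset=3 .
\]
These functions are Borel, take values in $[0,3]$ and are nondecreasing in $k$. Since $f_n^{i,z}(X_n)>0$ holds $Q_n^{i,z}$ almost everywhere, for $i\ge k$ we have
\begin{equation}\label{cap}
\psi_n^k(X_n)\le S_n/n\quad\text{for all large }n,\qquad Q_i\text{ almost surely}.
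\end{equation}

Argue as in Step 1 of the proof of Theorem \ref{mtech}, with $\sigma_T^k=\int\psi_T^k\,d\nu_T$. We obtain an infinite set $\cT$ and positive numbers $\delta_k\to0$ such that $\int(\psi_T^{k+1}-\psi_T^k)\,d\nu_T\le\delta_k^2$ for all large $T\in\cT$. Fix $k_0$ such that $\delta_k\le\min\{\eta,1\}$ for $k\ge k_0$. For such $k$ and large $T\in\cT$, the set $\{\psi_T^{k+1}>\psi_T^k+\delta_k\}$ has $\nu_T$ measure at most $\eta$. By Doeblin's condition, $X_T$ almost surely lies outside this set for infinitely many $T\in\cT$. Together with \eqref{cap} this shows that, for $i\ge k\ge k_0$, $Q_i$ almost surely there are infinitely many $n$ with $\psi_n^{k+1}(X_n)\le S_n/n+\delta_k\le2$. At each such $n$,
\begin{equation}\label{jump}
f_n^{i',z}(X_n)>0\qquad\text{for some }i'\ge k+1\text{ and some }z\le S_n/n+2\delta_k .
\end{equation}

We define the control in stages $k=k_0,k_0+1,\ldots$, beginning at times $\tau_k$. The controller keeps an auxiliary history which ends in the true current state. During stage $k$ it applies a control $V_{i_k}$, $i_k\ge k$, to this history, and extends the history by the parameters and states which actually occur. Initially $\tau_{k_0}=m$, $i_{k_0}=k_0$, and the auxiliary history is the true one. Stage $k$ ends at the first time $n=\tau_{k+1}>2\tau_k$ at which the auxiliary history satisfies \eqref{jump}. The controller then takes the first suitable pair $(i',z)$ in a fixed enumeration and sets $i_{k+1}=i'$. It draws a new auxiliary history from the conditional distribution of $Q_n^{i',z}$ given that its last state is $X_n$.

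On $\{i_k=i\}$, the law of the auxiliary trajectory of stage $k$, prolonged for ever by $V_i$, is absolutely continuous with respect to $Q_i$. This is clear for $k_0$. If it holds for $k$, then stage $k$ ends almost surely. Moreover, on the event that it ends at time $n$ with the pair $(i',z)$, the law of $X_n$ is absolutely continuous with respect to $\mu_n$ and is concentrated on $\{f_n^{i',z}>0\}$. Hence the new history is almost surely well defined, and its law is absolutely continuous with respect to $Q_n^{i',z}$. This gives the assertion for $k+1$. It also shows that the new history belongs to $D_n^{i'}$ and has reward sum at most $zn$.

By \eqref{good} and the Borel--Cantelli lemma, almost surely for all large $k$ the auxiliary sum is at least $(\lambda-1/k)t$ at all times $t$ of stage $k$. The true sum minus the auxiliary sum is constant within a stage, and by \eqref{jump} it decreases by at most $2\delta_j\tau_{j+1}$ at time $\tau_{j+1}$. Since $\tau_{j+1}\le2^{j+1-k}\tau_k$ for $j<k$, for large $k$ and $\tau_k\le t<\tau_{k+1}$ the true sum satisfies
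\[
\frac{S_t}{t}\ge\lambda-\frac1k-2\sum_{j=k_0}^{k-1}\delta_j2^{j+1-k}.
\]
The right hand side tends to $\lambda$ as $k\to\infty$.
\end{proof}

\section{Sharpness of the assumptions}

\begin{theorem}\label{sharp}
Let $\gamma=-1$. In each of the following classes there is a model, with two control parameters and rewards in $[-1,0]$, and an initial condition from which no control is optimal for \eqref{fun2}.
\begin{itemize}
\item[(i)] Models with four states whose nonzero transition probabilities at time $n$ are at least $p_n$ for large $n$. Here $p_n\to0$ is any given sequence.
\item[(ii)] Models with four states whose transition probabilities are all positive, and at least $e^{-g_n}$ for large $n$. Here $g_n$ is any given sequence with $g_n/n\to\infty$.
\item[(iii)] Models with countably many states which satisfy \eqref{ratio} with $\ln K_n=O(n)$.
\end{itemize}
\end{theorem}

In (i), with one point cells, (A1) and (A3) hold. In (ii), with a single cell, (A2) and (A3) hold, and the inequality in (A1) holds with $\ln K_n\le g_n$ for large $n$. In (iii), with a single cell, (A1) and (A2) hold.

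In this section the process starts at time $1$ from a fixed state $x$. For a given control we write $Z_{t,n}(y)=\ee_{t,y}[e^{-S_{t,n}}]$ and $Z_n=Z_{1,n}(x)$. We call $\limsup_n n^{-1}\ln Z_n$ the \emph{exponent} of the control. It is the negative of \eqref{fun2}. In each example every control will have a positive exponent, and the infimum of the exponents will be $0$.

\begin{lemma}\label{pert}
Let $\gamma=-1$ and $-1\le c_n\le0$. Replace the kernels by $(1-\theta_n)\bP_n^a(y,\cdot)+\theta_n\zeta_n$, where $\zeta_n$ are probability measures, $0\le\theta_n<1$ and $\sum_n\theta_n<\infty$. Then the exponent of no control decreases. Suppose further that in the original model a Markov control satisfies
\[
\sup_yZ_{t,n}(y)\le A_te^{\vep n}\quad(1\le t\le n),\qquad\text{where }\ \sum_t\theta_tA_{t+1}e^{\vep t}<\infty .
\]
Then its exponent in the new model is at most $\vep$.
\end{lemma}
\begin{proof}
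Let $\tilde Z_n$ refer to the new model. The first assertion follows from $\tilde Z_n\ge Z_n\prod_t(1-\theta_t)$. For the second, split the trajectories according to the last time $t$ at which $\zeta_t$ is used. This gives
\[
\tilde Z_n\le A_1e^{\vep n}+\sum_{t=1}^{n-1}\tilde Z_t\,e\,\theta_tA_{t+1}e^{\vep n}.
\]
By the discrete Gronwall inequality, $e^{-\vep n}\tilde Z_n$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) Let $k_j\to\infty$ be integers with $k_1=2$ and $k_j\le k_{j+1}\le k_j+1$. Put
\[
t_1=1,\qquad t_{j+1}=4^{k_j}t_j,\qquad s_{j,k}=(2^k+1)t_j\quad(1\le k\le k_j).
\]
The time interval $[t_j,t_{j+1})$ is called round $j$. The intervals $[s_{j,k},s_{j,k}+t_j)$ are disjoint and end before the last step of this round. Let $E=\{0,1,2,3\}$ and $x=2$. The reward is $-1$ in state $2$ and $0$ elsewhere. The transitions in round $j$ are as follows.
\begin{itemize}
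\item State $0$ is absorbing.
\item State $2$ is unchanged, except that in the step ending at $s_{j,k}$ the controller may move to $3$. We call this \emph{exit $k$}. Exit $k_j$ is compulsory.
\item At each time in $[s_{j,k},s_{j,k}+t_j)$ the process in state $3$ survives with probability $\exp(-(2^k-1)4^{k_j})$ and otherwise moves to $0$. Surviving means staying in $3$, except at the last of these times, when it means moving to $1$. At all other times $3$ moves to $0$.
\item State $1$ is unchanged, except that it moves to $2$ in the step ending at $t_{j+1}$.
\end{itemize}
Thus a process which is in state $2$ at time $t_j$ and takes exit $k$ collects the reward $-2^kt_j$ in round $j$. At time $t_{j+1}$ it is in state $2$ with probability $\exp(-(2^k-1)t_{j+1})$, and otherwise in state $0$. The nonzero transition probabilities in round $j$ are at least $\exp(-8^{k_j})$. Since $t_j\ge16^{j-1}$, they are at least $p_n$ for large $n$ if $k_j$ increases slowly enough.

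Let $u^k$ be the Markov control which in round $j$ takes exit $\min\{k,k_j\}$, and let $W_j=\ee[e^{-S_{1,t_j}};X_{t_j}=2]$. For large $j$ we have $\ln W_{j+1}=\ln W_j+2^kt_j-(2^k-1)t_{j+1}$, so
\begin{equation}\label{W}
\ln W_j=-(2^k-1)t_j+o(t_j).
\end{equation}
For $t_j\le n\le t_{j+1}$,
\[
Z_n-Z_{t_j}\le W_j\exp\big(\min\{n-t_j,2^kt_j\}\big)\le\exp\Big(\frac n{2^k+1}+o(n)\Big).
\]
Summing over the rounds we get $Z_n=O(e^{\vep n})$ with $\vep=2^{-k}$. As $Z_n\ge1$ for every control, the infimum of the exponents is $0$.

Now take an arbitrary control. Define $e_1,e_2,\ldots$ successively: $e_j$ is a most probable exit in round $j$, given that the exits $e_1,\ldots,e_{j-1}$ were taken and $X_{t_j}=2$. The probability that the exits $e_1,\ldots,e_j$ are taken is at least
\[
\prod_{i\le j}k_i^{-1}\cdot\exp\Big(-\sum_{i<j}(2^{e_i}-1)t_{i+1}\Big)=\exp\big(-(2^{e_{j-1}}-1)t_j-o(t_j)\big).
\]
Here we used $k_i\le i+1$ and $\sum_{i\le j-2}2^{k_i}t_{i+1}\le2^{k_{j-1}+1}t_{j-1}=2^{1-k_{j-1}}t_j$. For $n=s_{j,e_j}$ it follows that
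\[
\frac1n\ln Z_n\ge\frac{2^{e_j}-2^{e_{j-1}}+1}{2^{e_j}+1}-o(1).
\]
If $e_j>e_{j-1}$ infinitely often, the exponent is at least $1/2$. Otherwise $e_j$ is eventually equal to some $k$, and the exponent is at least $1/(2^k+1)$. Hence no control is optimal.

(ii) Apply Lemma \ref{pert} to the model in (i), with $\zeta_n$ uniform on $E$ and $\theta_n=\min\{1/2,4e^{-g_n}\}$. All exponents remain positive. Consider $u^k$ in the original model, started from any state $y$ at a time $t$ of round $j$. At time $t_{j+1}$ the process is in state $0$ or $2$, and $W_{j+1}Z_{t_{j+1},n}(2)\le Z_n$ for $n\ge t_{j+1}$. So by \eqref{W}, with $\vep=2^{-k}$ and a constant $C$ depending on $k$,
\[
Z_{t,n}(y)\le e^{t_{j+1}}\max\{1,Z_n/W_{j+1}\}\le e^{Ct_{j+1}+\vep n}\le\exp(C4^{k_j}t)\,e^{\vep n}.
\]
Let $k_j$ increase so slowly that $4^{k_j}t=o(g_{t-1})$ as $t\to\infty$, where $j$ is the round of $t$. Then the series in Lemma \ref{pert} converges for every $k$, and the infimum of the exponents is still $0$.

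(iii) Let $E=\{0,1,2,\ldots\}$ and $x=1$. The reward is $-1$ in state $0$ and $-1/k$ in state $k\ge1$. We begin with deterministic transitions. At time $n$ every state greater than $n$ moves to $1$. The other states change only in the steps ending at the times $2^j$, $j\ge1$. In such a step state $0$ moves to $j$, and from a state $k\ge1$ the controller may either stay or move to $0$.

Given a control, follow a most probable decision at each of these steps. This determines one trajectory, whose part up to time $n$ has probability at least $1/n$. If it spends infinitely many intervals $[2^j,2^{j+1})$ in state $0$, the exponent is at least $1/2$. Otherwise it settles in some state $k\ge1$, and the exponent is at least $1/k$.

Let $u^k$ choose to move to $0$ exactly in the states $1,\ldots,k-1$. Started anywhere at a time $t\ge2^k$, the process remains in $\{k,k+1,\ldots\}$ from time $4(t+1)$ on. Hence $Z_{t,n}(y)\le C_ke^{4t+n/k}$ for all $t$, $n$ and $y$. Apply Lemma \ref{pert} with $\theta_n=e^{-6(n+1)}$ and $\zeta_n$ uniform on $\{0,\ldots,n+1\}$. In the new model all exponents are positive and their infimum is $0$. All its transition laws at time $n$ are concentrated on $\{0,\ldots,n+1\}$, so \eqref{ratio} holds with $K_n=(n+2)e^{6(n+1)}$.
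\end{proof}

\begin{remark}
In the deterministic model of part (iii), every trajectory has $\liminf_nS_{1,n}/n<0$, while $u^k$ guarantees $-1/k$. So Doeblin's condition cannot be omitted from Theorem \ref{as}. With the cells $\{0\},\ldots,\{n\},\{n+1,n+2,\ldots\}$ at time $n$, the same model satisfies (A1)--(A3) with $K_n=p=1$. So the bound on the number of cells cannot be omitted from Theorem \ref{main} either.
\end{remark}

\end{document}
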